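# What Pure Exploration Costs in Associative Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In an associative bandit problem, each of $k$ arms pays off at one of two unknown rates, selected by its own unknown concept from a class $H$. For every class and every $k$, we determine up to logarithmic factors how many trials are needed to find an $\epsilon$-optimal policy when exploration does not react to payoffs. The answer is $ku/\epsilon^2$, where $u$ is the VC dimension of the $k$-fold unions of concepts and their complements. This can be smaller by a factor of $k$ than bounds based on the dimension of the policy class. We then show that reacting to payoffs saves at most a factor of $\min\{k,\dim(H)\}$, again up to logarithms, and that this saving is attained.

## 1. Introduction

A learner that chooses actions on the basis of observed inputs has to try each action and find out where it works. The associative bandit problem of Kaelbling (1994), formalized by Strehl, Mesterharm, Littman and Hirsh (2006), isolates this task. The solution of Strehl et al. rests on three choices:

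- **VC dimension**: The difficulty of the class $H$ is measured by $\dim(H)$.
- **Separate prediction**: Each arm is learned on its own, so accurately that all $k$ predictions are good on most inputs.
- **Pure exploration**: The arms that are pulled do not depend on the payoffs received.

These choices suffice for a polynomial bound. We ask what they cost on a given class. We find that the right measure for pure exploration is the VC dimension of $k$-fold *unions* of concepts. To attain it, separate prediction must be replaced by a weaker, collective kind of accuracy. Pure exploration is then nearly optimal for many familiar classes, and we determine the most it can lose on any class.

Section 2 defines the problem and states the two theorems. Section 3 introduces collective prediction and shows that it yields good policies, and Section 4 shows how to achieve it. Section 5 proves the matching lower bound. Section 6 treats adaptive exploration, Section 7 gives examples, and Section 8 concludes.

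## 2. The Associative Bandit Problem

Fix an input space $X$, a nonempty class $H$ of Boolean functions on $X$ with finite VC dimension, and $k\ge2$ arms. We make the usual measurability assumptions. A *model* is a tuple $f=(f_1,\dots,f_k)$ with $f_i(x)=p_i^{h_i(x)}$, where $h_i\in H$ and $p_i^0,p_i^1\in[0,1]$. We write $f_i^+$ and $f_i^-$ for the largest and smallest values of $f_i$.

The true model $f$ and the input distribution $D$ are unknown. On trial $t$ the learner sees an independent input $x_t\sim D$, pulls an arm $a_t$, and receives a Bernoulli payoff $r_t$ with mean $f_{a_t}(x_t)$. After $m$ trials it outputs a policy $\pi:X\to\{1,\dots,k\}$, whose *loss* is
$$E_{x\sim D}\big[\max_i f_i(x)-f_{\pi(x)}(x)\big].$$

**Definition 1** *A learner is* **nonadaptive** *if its pulls depend only on the inputs seen so far and on its own randomness. Let $m_N$ be the least number of trials with which a nonadaptive learner achieves loss at most $\epsilon$ with probability at least $1-\delta$, for every $f$ and $D$. Let $m_A$ be the same quantity for unrestricted learners.*

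Let $\mathcal A$ consist of $\emptyset$, $X$, and the sets $h^{-1}(0)$ and $h^{-1}(1)$ for $h\in H$. For any model $g$ and any $I\subseteq\mathbb R$, the set $\{x:g_i(x)\in I\}$ belongs to $\mathcal A$. A *trace* on $Y\subseteq X$ is a set $A\cap Y$ with $A\in\mathcal A$. Let $d$ be the VC dimension of $\mathcal A$, so that $d=\Theta(\dim(H)+1)$.

**Definition 2** *The* **union dimension** *$u$ is the VC dimension of $\{A_1\cup\dots\cup A_k: A_1,\dots,A_k\in\mathcal A\}$.*

We have $1\le d\le u\le 2dk\log_2(3k)$, where the last inequality is due to Blumer et al. (1989). Throughout, $0<\epsilon\le1/100$ and $0<\delta\le1/40$. All constants are absolute, and a tilde hides powers of $\ln(kd/(\epsilon\delta))$.

**Theorem 1** *For every $H$ and $k$, $m_N=\tilde\Theta(ku/\epsilon^2)$. More precisely, $m_N=\Omega(ku/\epsilon^2)$ and*
$$m_N=O\!\left(\frac{k\ln(2k)\ln(1/\epsilon)}{\epsilon^2}\Big(u\ln(2k)\ln\frac{ku}{\epsilon}+\ln\frac1\delta\Big)\right).\tag{1}$$
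*The upper bound is attained by pulling arms uniformly at random, and the resulting policy evaluates $k$ hypotheses per input.*

**Theorem 2** *For every $H$ and $k$, $m_N/m_A=\tilde O(\min\{k,d\})$. Conversely, for all $k\ge2$ and $w\ge1$ there is a class with $\dim(H)=w$ for which*
$$m_N=\Omega(k^2w/\epsilon^2)\qquad\text{and}\qquad m_A=\tilde O\big(k(k+w)/\epsilon^2\big).$$

### 2.1. Related Work

Strehl et al. (2006) predict each arm accurately outside a set of probability $\epsilon/(2k)$. If $H$ has a nonconstant member, this may require waiting, for each arm, for an input of probability $\epsilon/k$. Their reduction therefore needs $\Omega(k^2)$ trials however the predictions are made.

Later work on contextual bandits gives bounds of the form $\tilde O(kN/\epsilon^2)$, where $N$ is the log-cardinality or dimension of a class of policies or models (Auer et al., 2002; Agarwal et al., 2012). Here this gives $\tilde O(k^2d/\epsilon^2)$. Such bounds are quadratic in $k$ even when $u=2$, as Section 7 shows. The refinements for reward gaps (Foster et al., 2020) and sparse rewards (Erez et al., 2026) retain the factor $N$. Hanneke et al. (2026) give a class-by-class characterization of a different problem, with noiseless feedback and one correct action per input.

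Pacchiano et al. (2023) study nonadaptive exploration with general model classes and show that it can be worse than adaptive exploration. Maiti et al. (2026) study the value of adaptivity in linear bandits. Theorem 2 determines its largest possible value for associative bandits.

The VC dimension of $k$-fold unions is a classical quantity (Blumer et al., 1989; Eisenstat & Angluin, 2007). For unlimited unions it becomes the *non-redundancy*, a relative of the star number of Hanneke and Yang (2015). Brakensiek and Guruswami (2025), building on Gilmer (2022), use non-redundancy to limit the information carried by sets that overlap little. Lemma 2 below is an elementary counterpart of their idea.

We also use several standard devices: minimum-distance estimation (Yatracos, 1985), binary naming as in group testing, isolation by subsampling (Valiant & Vazirani, 1986), and random priorities (Broder, 1997).

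## 3. The Collective Prediction Problem

When many arms look good on an input, a learner can afford to be wrong about a small fraction of them. The following notion of accuracy measures that fraction. For $B=(B_1,\dots,B_k)\in\mathcal A^k$, let $B(x)=\{i:x\in B_i\}$. For $B,C\in\mathcal A^k$, with the convention $0/0=0$, define
$$\rho(B,C)=E_{x\sim D}\frac{|B(x)\setminus C(x)|}{|B(x)\cup C(x)|}.$$
If every $C_i$ is empty, then $\rho(B,C)=D(\bigcup_iB_i)$.

**Definition 3** *A pair $(B,C)$* **separates** *models $f$ and $g$ by $\gamma$ if $g_i-f_i\ge\gamma$ on $B_i\setminus C_i$ for every $i$, or if $f_i-g_i\ge\gamma$ on $B_i\setminus C_i$ for every $i$. The models are* **$\beta$-close** *if $\rho(B,C)\le\beta/\gamma^2$ whenever $0<\gamma\le1$ and $(B,C)$ separates them by $\gamma$.*

The *collective prediction problem* is to find a model that is $\beta$-close to the true one.

### 3.1. From Collective Prediction to a Policy

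Fix $0<\eta<1$ and let $K=1+\lfloor\log_2(1/\eta)\rfloor$. The *rounded greedy policy* $\pi_g$ of a model $g$ is obtained by drawing one uniformly random order of the arms. On input $x$, it chooses the first arm in this order that maximizes $\lfloor g_i(x)/\eta\rfloor$.

**Lemma 1** *If $g$ is $\beta$-close to the true model $f$ and $\beta\le\eta^2/(106K)$, then the expected loss of $\pi_g$ is at most $6\eta$.*

**Proof:** Probabilities are over $x\sim D$ and the order. Let $e=g_{\pi_g(x)}(x)-f_{\pi_g(x)}(x)$. Fix one of the $K$ numbers $\gamma\in\{\eta,2\eta,4\eta,\dots\}\cap(0,1]$. We bound $\Pr(\gamma\le e<2\gamma)$.

Let $\ell=\max_if_i^-$, attained by arm $j$, and define
$$E_1=\bigcup_i\{g_i\ge f_i^++\gamma/4\},\qquad E_2=\bigcup_i\{f_i\le g_i^--\gamma/4\},\qquad E_3=\{g_j\le\ell-\gamma\}.$$
On the $i$th set of either union, $g_i-f_i\ge\gamma/4$. On $E_3$, $f_j-g_j\ge\gamma$. Closeness, applied with every $C_i$ empty, gives
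$$D(E_1\cup E_2\cup E_3)\le(16+16+1)\beta/\gamma^2.\tag{2}$$

Suppose that $x$ is outside these sets and that $\gamma\le e<2\gamma$. Write $i=\pi_g(x)$. Since $x\notin E_1$, we have $f_i^+>g_i(x)-\gamma/4>f_i(x)$. As $f_i$ takes at most two values, $f_i(x)=f_i^-$. Since $x\notin E_2$, we have $g_i^-<f_i(x)+\gamma/4<g_i(x)$, so $g_i(x)=g_i^+$. These inequalities also show that
$$g_i^+-f_i^-\ge\gamma\qquad\text{and}\qquad f_i^+-g_i^-\ge\gamma/2.\tag{3}$$

Next consider the rounded value $v=\lfloor g_i^+/\eta\rfloor$. The policy chose $i$ and $x\notin E_3$, so
$$v\ge\lfloor g_j(x)/\eta\rfloor>(\ell-\gamma)/\eta-1.$$
Also $v<(f_i^-+2\gamma)/\eta\le(\ell+2\gamma)/\eta$. Hence $v$ belongs to a fixed set of at most $3\gamma/\eta+1\le4\gamma/\eta$ integers.

For each such $v$, let $J_v$ be the set of arms that satisfy Equation 3 and have $\lfloor g_i^+/\eta\rfloor=v$. For $i\in J_v$ put $B_i=\{g_i=g_i^+\}$ and $C_i=\{f_i=f_i^+\}$. For the other arms let both sets be empty. We have shown that $\pi_g(x)\in B(x)\setminus C(x)$ for one of these pairs $(B,C)$.

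Fix $v$ and $x$. All arms of $B(x)$ have rounded value $v$ at $x$, so the policy can choose only the first of them in the order. The probability that it chooses an arm of $B(x)\setminus C(x)$ is therefore at most
$$\frac{|B(x)\setminus C(x)|}{|B(x)|}\le\frac{|B(x)\setminus C(x)|+|C(x)\setminus B(x)|}{|B(x)\cup C(x)|}.$$
The right side has expectation $\rho(B,C)+\rho(C,B)$. By Equation 3, $(B,C)$ separates the models by $\gamma$ and $(C,B)$ separates them by $\gamma/2$. The expectation is thus at most $5\beta/\gamma^2$. Adding Equation 2,
$$\Pr(\gamma\le e<2\gamma)\le\frac{33\beta}{\gamma^2}+\frac{4\gamma}{\eta}\cdot\frac{5\beta}{\gamma^2}\le\frac{53\beta}{\gamma\eta}.$$
Summing over $\gamma$ gives $E[e]\le\eta+106K\beta/\eta\le2\eta$.

Closeness is symmetric, so the same bound holds with $f$ and $g$ exchanged. Rounding costs at most $\eta$, and hence
$$E\max_if_i\le Ef_{\pi_f}+\eta\le Eg_{\pi_f}+3\eta\le Eg_{\pi_g}+4\eta\le Ef_{\pi_g}+6\eta.\qquad\square$$

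### 3.2. Discussion

There are about $1/\eta$ rounded payoff levels, and paying equally for all of them would spoil the rate $1/\epsilon^2$. The two-valued payoffs prevent this. Arm $j$ guarantees $\ell$ on every input, and no arm has a low value above $\ell$. Outside the exceptional sets, an error of size $\gamma$ can therefore come only from an arm whose estimated high value is within $O(\gamma)$ of $\ell$.

## 4. Solving the Collective Prediction Problem

For $B,C\in\mathcal A^k$, define the *test*
$$T(B,C)=\Big\{(x,i):\ x\in B_i,\ \ x\notin\bigcup_{j\ne i}B_j,\ \ x\notin\bigcup_jC_j\Big\}.$$
Each input occurs in at most one pair of a test $T$. Let $\operatorname{dom}T$ be the set of inputs that occur. Although a test is built from $2k$ sets, it is determined by logarithmically many unions. Put $b=\lceil\log_2k\rceil$.

**Lemma 2** *Tests pick out at most $(m+1)^{u(2b+1)}$ subsets of any $m$ input-arm pairs.*

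**Proof:** Give each arm $i$ a distinct $b$-bit name $i_1\cdots i_b$. For $1\le s\le b$ and $c\in\{0,1\}$, let $W_{s,c}=\bigcup_{j:j_s=c}B_j$. Let $U=\bigcup_jC_j$. Then $(x,i)\in T(B,C)$ if and only if
$$x\notin U\quad\text{and}\quad x\in W_{s,i_s}\setminus W_{s,1-i_s}\ \text{ for every }s.$$
Indeed, avoiding every $W_{s,1-i_s}$ means avoiding every $B_j$ with $j\neq i$, and membership in $W_{s,i_s}$ then means membership in $B_i$. Each of these $2b+1$ sets is a $k$-fold union. By Sauer's lemma, each has at most $(m+1)^u$ possible intersections with the $m$ inputs. $\square$

Now run $m$ trials with uniformly random arms. Let $n_T$ be the number of trials with $(x_t,a_t)\in T$, and set
$$L=u(2b+1)\ln(2m+1)+\ln(18/\delta).$$
A model $g$ *passes* if, for every test $T$,
$$\Big|\sum_{t:(x_t,a_t)\in T}\big(r_t-g_{a_t}(x_t)\big)\Big|\le\sqrt{n_TL/2}.\tag{4}$$

**Lemma 3** *With probability at least $1-\delta/3$, the true model passes, and every model that passes is $\beta$-close to it, where $\beta=16kL\ln(2k)/m$.*

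**Proof:** Condition on the inputs and arms. By Hoeffding's inequality, $f$ violates Equation 4 for a given test with probability at most $2e^{-L}$. By Lemma 2, it fails to pass with probability at most $\delta/9$.

We also use the relative deviation bound of Vapnik and Chervonenkis (Anthony & Shawe-Taylor, 1993). For a class of events with growth function $\Pi$ and $m$ independent samples from $P$, it states that, with probability at least $1-4\Pi(2m)e^{-L}$, every event $T$ satisfies
$$P(T)\le n_T/m+2\sqrt{P(T)L/m}.$$
Here $P(T)=D(\operatorname{dom}T)/k$, and the last term is at most $P(T)/2+2L/m$. So, except with probability $2\delta/9$, all tests satisfy
$$D(\operatorname{dom}T)\le k(2n_T+4L)/m.$$

Assume both good events. Let $g$ pass, and suppose that $g-f\ge\gamma$ throughout a test $T$, or that $f-g\ge\gamma$ throughout it. Subtracting the two instances of Equation 4 gives $\gamma n_T\le\sqrt{2n_TL}$. Thus $n_T\le2L/\gamma^2$, and for $\gamma\le1$,
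$$D(\operatorname{dom}T)\le\frac{8kL}{m\gamma^2}.\tag{5}$$

Let $(B,C)$ separate $f$ and $g$ by $\gamma$. Keep each arm independently with probability $p$, and replace both sets of every other arm by $\emptyset$. The resulting test always satisfies Equation 5.

Write $n(x)=|B(x)\cup C(x)|$, and ignore inputs with $n(x)=0$. An input $x$ is in the domain of this test precisely when exactly one arm of $B(x)\cup C(x)$ is kept and that arm is in $B(x)\setminus C(x)$. Hence
$$E_x\Big[|B(x)\setminus C(x)|\;p(1-p)^{n(x)-1}\Big]\le\frac{8kL}{m\gamma^2}.$$
Divide by $p$ and integrate over $1/(2k)\le p\le1$. For $1\le n\le k$,
$$\int_{1/(2k)}^1(1-p)^{n-1}dp=\frac{(1-1/(2k))^n}{n}\ge\frac1{2n}.$$
It follows that $\rho(B,C)/2\le8kL\ln(2k)/(m\gamma^2)$. $\square$

Algorithm 1 combines the lemmas.

**Algorithm 1** TestAndRound

1. Set $\eta=\epsilon/24$, and take the least $m$ with $16kL\ln(2k)/m\le\eta^2/(106K)$.
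2. Run $m$ trials with uniformly random arms. Choose any model $g$ that passes, or an arbitrary model if none does.
3. Draw $R=\lceil\log_2(3/\delta)\rceil$ independent copies of $\pi_g$.
4. Run $O(k\epsilon^{-2}\ln(R/\delta))$ further trials with uniformly random arms. Output the copy $\pi$ with the largest average of $kr_t\mathbf 1[a_t=\pi(x_t)]$ on these trials.

**Proof of the upper bound in Theorem 1:** On the event of Lemma 3, Lemma 1 gives each copy expected loss at most $\epsilon/4$. By Markov's inequality, some copy has loss at most $\epsilon/2$, except with probability $2^{-R}\le\delta/3$.

The terms averaged in Step 4 are unbiased for the expected payoff of $\pi$, lie in $[0,k]$, and have second moment at most $k$. By Bernstein's inequality, all $R$ averages are $\epsilon/4$-accurate, except with probability $\delta/3$. The output then has loss at most $\epsilon$.

The condition in Step 1 has the form $m\ge\alpha\ln(2m+1)+\alpha'$, which holds for some $m=O(\alpha\ln\alpha+\alpha')$. This gives Equation 1. $\square$

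## 5. A Matching Lower Bound

A set shattered by unions can be largely covered by concepts that do not overlap. On each input, at most one arm is then informative, and a nonadaptive learner does not know which.

**Proof of the lower bound in Theorem 1:** Let $Y$ be a set of $u$ inputs shattered by $k$-fold unions, and let $D$ be uniform on $Y$. Draw a uniformly random subset $S\subseteq Y$.

Every subset $S'$ of $Y$ is a union of $k$ traces, so it contains a trace of size at least $|S'|/k$. Starting with $S$, repeatedly remove such a trace from what remains. After $k-1$ steps we have disjoint traces, called *pieces*, inside $S$. They cover at least half of $S$, since $(1-1/k)^{k-1}\le1/2$.

Put $\Delta=32\epsilon$. Assign the pieces to arms $1,\dots,k-1$ by a uniformly random bijection. Each of these arms pays $1/2+\Delta$ on its piece and $1/2$ on the rest of $Y$. Arm $k$ pays $1/2+\Delta/2$ everywhere.

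Let $Z$ be the transcript of a nonadaptive learner, including its output $\pi$. Let $Q$ be the law of $Z$ when all pieces are replaced by $\emptyset$. The inputs and pulls are independent of the model, and the pieces are disjoint. So $x_t$ lies in the piece of $a_t$ with probability at most $1/(k-1)$. The relative entropy from $\mathrm{Bernoulli}(1/2+\Delta)$ to $\mathrm{Bernoulli}(1/2)$ is at most $4\Delta^2$. Writing $P_f$ for the law of $Z$ under $f$, the chain rule gives
$$I(S;Z)\le E_f\,\mathrm{KL}(P_f\|Q)\le4\Delta^2m/(k-1).$$
If $m\le u(k-1)/(512\Delta^2)$, this is at most $u/128$.

Let $\sigma_y=1$ for $y\in S$ and $\sigma_y=-1$ otherwise, and let $z_y=\mathbf 1[\pi(y)\ne k]$. The $\sigma_y$ are independent, so $\sum_yI(\sigma_y;Z)\le I(S;Z)$. By the inequalities of Pinsker and Cauchy–Schwarz,
$$E\sum_yz_y\sigma_y\le\sum_y\sqrt{2I(\sigma_y;Z)}\le\sqrt{2u\,I(S;Z)}\le u/8.$$

Compared with always pulling arm $k$, the policy $\pi$ gains at most $\frac{\Delta}{2u}\sum_yz_y\sigma_y$, which has mean at most $\Delta/16$. The optimal policy gains at least $\frac{\Delta}{2u}\cdot\frac{|S|}2$, which has mean $\Delta/8$. The expected loss is thus at least $\Delta/16$.

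The loss never exceeds $\Delta$, so a learner satisfying Definition 1 has expected loss at most $\epsilon+\delta\Delta<\Delta/16$. Therefore $m_N>u(k-1)/(512\Delta^2)$. $\square$

## 6. Adaptive Exploration

### 6.1. A Limit on the Saving

The next lemma applies the bandit lower-bound argument of Auer et al. (2002) one input at a time, as do Agarwal et al. (2012).

**Lemma 4** *Suppose that $|Y|=n\le kq/2$ for an integer $q$, and that every subset of $Y$ with at most $q$ elements is a trace. Then $m_A=\Omega(kn/\epsilon^2)$.*

**Proof:** Let $D$ be uniform on $Y$ and let $\Delta=32\epsilon$. Draw $\tau:Y\to\{1,\dots,k\}$ uniformly among the maps that use each arm at most $q$ times. Arm $i$ pays $1/2+\Delta$ on $\tau^{-1}(i)$ and $1/2$ on the rest of $Y$.

Fix $y$ and condition on the other values of $\tau$. Then $\tau(y)$ is uniform on the set $F$ of arms used fewer than $q$ times, and $|F|\ge k-(n-1)/q>k/2$. In particular $|F|\ge2$.

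Let $P_i$ be the law of the transcript when $\tau(y)=i$. Let $Q$ be its law when every arm pays $1/2$ at $y$, and let $N_i$ count the pulls of arm $i$ at $y$. Since $\Delta\le0.32$, we have $\mathrm{KL}(Q\|P_i)\le4\Delta^2E_QN_i$. Also $\sum_iE_QN_i=m/n$. Pinsker's inequality gives
$$\frac1{|F|}\sum_{i\in F}P_i(\pi(y)=i)\le\frac1{|F|}+\Delta\sqrt{\frac{2m}{n|F|}}\le\frac12+2\Delta\sqrt{\frac m{nk}}.$$
If $m\le nk/(64\Delta^2)$, this is at most $3/4$ for every $y$. The expected loss is then at least $\Delta/4>\epsilon+\delta\Delta$. $\square$

**Proof of the first claim of Theorem 2:** Lemma 4 applies with $n=q=d$. It also applies with $q=1$ and $n=\min\{u,\lfloor k/2\rfloor\}$, because every singleton of a set shattered by unions must itself be a trace. By Theorem 1,
$$\frac{m_N}{m_A}=\tilde O\!\left(\frac{u}{\max\{d,\ \min\{u,\lfloor k/2\rfloor\}\}}\right).$$
The fraction is at most $1$ if $u\le\lfloor k/2\rfloor$. Otherwise $u\le2dk\log_2(3k)$ bounds it by $O(\min\{k,d\}\ln(2k))$. $\square$

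### 6.2. A Class That Attains the Limit

Let $X$ be a grid with $k$ rows of $w$ inputs each. Let $H$ consist of the indicators of sets contained in a single row. Then $\dim(H)=w$ and $u=kw$, so Theorem 1 gives $m_N=\Omega(k^2w/\epsilon^2)$. An adaptive learner can first locate the row of each arm and then concentrate its pulls there.

Let $\Gamma=\{\epsilon,2\epsilon,4\epsilon,\dots\}\cap(0,1]$. For sufficiently large constants $c_1$ and $c_2$, put
$$\Lambda=c_1\ln\frac{kw}{\epsilon\delta},\qquad M=\Big\lceil\frac{c_2\Lambda^2k(k+w)}{\epsilon^2}\Big\rceil.$$
Pulls that Algorithm 2 leaves unspecified are arbitrary.

**Algorithm 2** LocateAndEstimate

1. For each $\gamma\in\Gamma$ and each arm $i$, watch $\lceil\Lambda k\gamma/\epsilon\rceil$ fresh inputs. For each such input $x$, file a *request* for $\lceil25\Lambda/\gamma^2\rceil$ pulls of arm $i$ at $x$.
2. For each $\gamma$, spend $M$ trials serving its requests as their inputs appear. A completed request yields an interval of radius $\gamma/5$ about its mean payoff.
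3. Each arm that has two disjoint intervals *marks* the rows of the inputs of one such pair. The *cells* of an arm are the single inputs in its marked rows, together with one large cell holding the rest of $X$.
4. Spend $M$ trials pulling uniformly random arms, and use them to estimate the mean payoff on each large cell.
5. Spend $M$ trials pulling uniformly among the arms that marked the current row, and use them to estimate the single-input cells.
6. Output the greedy policy for the resulting estimates $\hat f_i$, taking $1/2$ on unsampled cells.

**Proof of the second claim of Theorem 2:** Each probabilistic statement below follows from a Chernoff or Hoeffding bound, with failure probability $e^{-\Omega(\Lambda)}$. Their number is polynomial in $k$, $w$, $1/\epsilon$ and $\Lambda$, so they hold together with probability at least $1-\delta$.

Every interval contains the corresponding value $f_i(x)$. If two intervals of arm $i$ are disjoint, then $h_i=1$ on one of their inputs. So if arm $i$ marks any rows, $f_i$ is constant outside them.

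Call $x$ *$\gamma$-heavy* if $D(x)\ge\epsilon/(kw\gamma)$. The other inputs have total probability at most $\epsilon/\gamma$. The number of requests at scale $\gamma$ for a $\gamma$-heavy input $x$ is
$$O\big(\Lambda(k^2\gamma D(x)/\epsilon+1)\big)=O\big(\Lambda k(k+w)\gamma D(x)/\epsilon\big).$$
Since $\gamma\ge\epsilon$, they need at most $MD(x)/2$ pulls when $c_2$ is large. As $MD(x)\ge\Lambda$, the input $x$ appears at least that often. All these requests are therefore completed.

Call an arm *unmarked* if it marks no row. Consider an unmarked arm with $f_i^+-f_i^-\in[\gamma,2\gamma)$. Suppose the $\gamma$-heavy part of each of its two level sets had probability at least $\epsilon/(k\gamma)$. Then both parts would receive requests, and the resulting intervals would be disjoint. Hence $f_i$ equals a constant $c_i$ outside the inputs that are not $\gamma$-heavy and a further set of probability at most $\epsilon/(k\gamma)$.

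Over all unmarked arms at scale $\gamma$, these exceptional inputs have probability at most $2\epsilon/\gamma$, and the deviations on them are below $2\gamma$. Arms with $f_i^+-f_i^-<\epsilon$ are within $\epsilon$ of a constant $c_i$ everywhere. Thus
$$E_x\max_{i\text{ unmarked}}|f_i(x)-c_i|\le5\epsilon|\Gamma|.$$
Let $\bar f_i$ be the $D$-average of $f_i$ on each cell of arm $i$, ignoring cells of probability zero. It equals $Ef_i$ for unmarked arms and $f_i$ for the others. Since $|Ef_i-c_i|\le5\epsilon|\Gamma|$ for each unmarked arm,
$$E_x\max_i|f_i(x)-\bar f_i(x)|\le10\epsilon|\Gamma|.\tag{6}$$

A cell sampled with probability $p$ per trial is estimated with squared error $O(\Lambda/(Mp))$. (This is trivial if $Mp\le\Lambda$.) A large cell $G$ has $p=D(G)/k$, so it contributes $O(\Lambda k/M)$ to the expected squared error. A single input $x$ has $p=D(x)/N_x$, where $N_x$ arms marked its row, and $\sum_xN_x\le2kw$. Summing over the $k$ large cells and taking the maximum over single-input cells at each $x$,
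$$E_x\max_i\big(\hat f_i(x)-\bar f_i(x)\big)^2=O\Big(\frac\Lambda M\Big(k^2+\sum_xN_x\Big)\Big)=O(\epsilon^2).\tag{7}$$

The greedy policy has loss at most $2E_x\max_i|\hat f_i(x)-f_i(x)|$, which is $O(\epsilon\ln(1/\epsilon))$ by Equations 6 and 7. The algorithm uses $O(M|\Gamma|)$ trials. Reducing $\epsilon$ by a logarithmic factor completes the proof. $\square$

The pulls of Algorithm 2 depend on payoffs only through Step 3. A single revision of the exploration plan therefore achieves the largest possible saving.

## 7. Examples

For each class below, Theorem 1 and Lemma 4 agree up to logarithmic factors, including logarithms of $n\ge2$. Uniform exploration is thus nearly optimal among all learners.

| Class | Union dimension | $m_N$ and $m_A$ |
|---|---|---|
| Thresholds on the line | $2$ | $\tilde\Theta(k/\epsilon^2)$ |
| Parities of $n$ bits | $\Theta(n)$ | $\tilde\Theta(kn/\epsilon^2)$ |
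| Conjunctions of two literals on $n$ bits | $\tilde\Theta(\min\{k,n^2\})$ | $\tilde\Theta(k\min\{k,n^2\}/\epsilon^2)$ |
| Halfspaces in $\mathbb R^n$ | $\tilde\Theta(kn)$ | $\tilde\Theta(k^2n/\epsilon^2)$ |

**Thresholds.** A union of rays cannot pick out only the middle one of three points. The optimal policies nevertheless have Natarajan dimension at least $\lfloor k/2\rfloor$. To see this, let arm $i$ pay $i/k$ on $[\theta_i,\infty)$ and $0$ elsewhere, with $\theta_{2j-1}=j$ and $\theta_{2j}\in\{j,j+1/2\}$. The best arm at input $j$ is $2j$ or $2j-1$, independently for each $j$. Bounds based on policy dimension are therefore quadratic in $k$, while the true cost is nearly linear.

**Parities.** On a set shattered by unions, every singleton is a trace. Indicators of traces are restrictions of affine functions over $\mathbb F_2$, so $n\le d\le u\le n+1$.

**Two-literal conjunctions.** This is the class used in the experiment of Strehl et al. Different singletons need different members of $\mathcal A$, so $u\le|\mathcal A|=O(n^2)$. Also $d=O(\ln n)$, so $u=\tilde O(k)$. On the $\binom n2$ inputs with exactly two ones, every singleton is a trace, which gives the lower bounds.

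**Halfspaces.** On the curve $(t,t^2,\dots,t^n)$, any set of at most $\lfloor n/2\rfloor$ points $t_j$ is cut out by the halfspace $\prod_j(t-t_j)^2\le0$. Hence $u\ge k\lfloor n/2\rfloor$, and Lemma 4 applies with $q=\lfloor n/2\rfloor$.

## 8. Conclusion

Up to logarithmic factors, pure exploration in an associative bandit problem costs $u/\epsilon^2$ trials per arm, where $u$ is the VC dimension of $k$-fold unions. The learner attains this by testing the arms jointly, rounding its estimates, and breaking ties at random. Adaptive exploration improves on it by at most a factor of about $\min\{k,d\}$, and on some classes by that much.

Two questions remain open. First, Algorithm 1 outputs a policy that is cheap to evaluate, but we give no efficient way to find a model that passes the tests. Second, we have not characterized $m_A$ for every class, and $d$ and $u$ cannot do so. The sets of at most $w$ inputs in the grid of Section 6.2 have the same $u$ as the row class, and the same $d$ up to a constant factor. Yet Lemma 4 gives them $m_A=\Omega(k^2w/\epsilon^2)$.
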